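# When Can a Spanning Forest Be Beaten in Infeasible 2VPI-Systems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a system of equations $x_i-x_j=c_{ij}$, the equations of a spanning forest of the constraint graph can always be satisfied. This is the basis of the arboricity approximation of Leithäuser, Krumke and Merkert for the maximum feasible subsystem problem MaxFs2$^=$. We ask by how much the forest can be beaten when the $c_{ij}$ come from a group of order $q$, or are integers of absolute value at most $q$. We consider simple constraint graphs of maximum degree $d\ge3$, with $d$ and $q$ fixed and $\lambda=\ln d/\ln q$ sufficiently small. Our lower bounds assume the Unique Games Conjecture and NP $\not\subseteq$ BPP.

Our main result is a sharp threshold at $\varepsilon=2\lambda$, for large $d$, among unit-weight systems in $n$ variables of which $(1-\varepsilon)dn/2$ equations can be satisfied. For $\varepsilon\le(2-\delta)\lambda$, known rounding algorithms beat the forest by a power of $d$. For $(2+\delta)\lambda\le\varepsilon\le1/10$, the best efficient algorithm gains only $\Theta_\delta(\lambda n)$ equations over the forest. We also show that the optimal approximation factor for weighted systems is $\frac d2(1-\Theta(\lambda))$, and we obtain the analogous result for bounded arboricity.

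## 1 Introduction

The problem MaxFs2$^=$ asks for a maximum weight solvable subsystem of a system of equations $x_i-x_j=c_{ij}$. The constraint graph of such a system has a vertex for each variable and an arc for each equation. Leithäuser, Krumke and Merkert [9] gave two approximation algorithms that need no planarity. A maximum weight spanning forest is within a factor $\alpha$ of the optimum, where $\alpha$ is the arboricity. If the variables range over a group of order $q$, a greedy algorithm is within a factor $q$.

The first algorithm never looks at the right-hand sides, and the second takes no advantage of sparsity. This suggests a question: *on a sparse graph, how many more equations than a spanning forest can be satisfied efficiently, and how does the answer depend on $q$?*

Earlier work treats the two parameters separately. If all but an $\varepsilon$-fraction of the equations can be satisfied, the algorithm of Charikar, Makarychev and Makarychev [3] satisfies a fraction of roughly $q^{-\varepsilon/(2-\varepsilon)}$. On graphs of unbounded degree this is essentially optimal under the Unique Games Conjecture, as shown by Khot, Kindler, Mossel and O'Donnell [5] and, over the integers, by O'Donnell, Wu and Zhou [13]. For arbitrary binary constraints, maximum degree $d$ and large alphabets, Lee and Manurangsi [8] give a $(d+1)/2$-approximation and, under the conjecture, hardness within $d/2-o(d)$ as $d\to\infty$. Minzer and Zheng [11] removed the conjecture from the latter result.

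These bounded-degree reductions follow Trevisan [15]: they sample constraints and take a union bound over all $q^n$ assignments. For equations with noise $\varepsilon$, that argument only bounds the number of satisfied equations by about $2n/\varepsilon$. This is far from the at most $n-1$ arcs of a forest. Buhai et al. [2] recently refined the union bound for Max-Cut, where $q=2$.

We answer the question for simple graphs of maximum degree $d\geq 3$ when $\lambda=\ln d/\ln q$ is small, that is, when $q$ exceeds a large power of $d$. All lower bounds assume the Unique Games Conjecture and NP $\not\subseteq$ BPP. Suppose that the weights are 1 and that $(1-\varepsilon)dn/2$ equations can be satisfied. For large $d$, the guarantee of [3] falls to the level of a forest near $\varepsilon=2\lambda$. We prove that *every* efficient algorithm falls to that level at the same point. For $\varepsilon\ge(2+\delta)\lambda$ and large $d$, it is hard to find more than $O_\delta(\lambda n)$ equations beyond a spanning forest. Conversely, a combination of the two algorithms of [9] finds $\Omega(\lambda n)$ additional equations whenever $\varepsilon\le1/10$.

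For weighted systems we determine the optimal approximation factor up to a constant in its second-order term. It is $\frac d2(1-\Theta(\lambda))$ for maximum degree $d$, and $\alpha(1-\Theta(\ln\alpha/\ln q))$ for arboricity $\alpha\ge2$, again for small values of these ratios of logarithms. In particular, the factor $\alpha$ of [9] cannot be replaced by a smaller constant over the reals.

The main step in the lower bound is to avoid enumerating assignments. We show that a solvable subsystem noticeably larger than a forest can be rebuilt from a small forest by adding short paths, in a bounded number of rounds. Each path joins two variables whose values are already determined, so it is unlikely to fit.

Section 2 fixes the notation and states the results that we quote. Section 3 contains the reduction. In Section 4 we give the algorithm for nearly solvable systems and derive the threshold. Section 5 determines the approximation factor for bounded degree, and Section 6 extends this to bounded arboricity.

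## 2 Preliminaries and Problem Definition

A *$q$-system* is a system of equations $x_i-x_j=c_{ij}$ with nonnegative weights, of one of two kinds.

- In the *group case*, the variables and the $c_{ij}$ lie in a fixed group $\Gamma$ of order $q$. It is written additively but need not be abelian.
- In the *integer case*, the variables are real and the $c_{ij}$ are integers with $|c_{ij}|\le q$.

All results hold in the integer case and for every $\Gamma$. We regard $d\ge3$, $q$ and $\Gamma$ as constants and put
$$\lambda=\frac{\ln d}{\ln q}.$$

The constraint graph $G$ has $n$ vertices, $m$ arcs and total weight $W$. Paths, cycles, degrees and girth ignore the directions of the arcs. A subgraph is *consistent* if its equations have a common solution, and OPT is the largest weight of a consistent subgraph. Input graphs have no loops or parallel arcs. The auxiliary graphs in Section 3 may have both.

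Adding the same element, on the right, to all values in a component preserves its equations. Hence a consistent subgraph stays consistent when we add an arc between two of its components.

**Definition 1.** *A* $(d,\varepsilon)$-instance *is a $q$-system with unit weights, maximum degree at most $d$ and* $\mathrm{OPT}\ge(1-\varepsilon)dn/2$. *The* surplus *of a consistent subgraph is its number of arcs minus the number of arcs of a maximal forest of $G$.*

The *cycle rank* of a graph is its number of arcs minus its number of vertices plus its number of components. By adding arcs between components, any consistent subgraph can be extended to one whose surplus equals its cycle rank.

A *unique game* consists of a bipartite multigraph $(U,V,E)$ and a permutation $\pi_e$ of $\{1,\dots,R\}$ for each edge. A labeling $\Lambda$ satisfies $e=(u,v)$ if $\pi_e(\Lambda(u))=\Lambda(v)$. The Unique Games Conjecture [4] states that for every $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish

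- YES-games, in which some labeling satisfies at least a $(1-\zeta)$-fraction of the edges, from
- NO-games, in which no labeling satisfies more than a $\zeta$-fraction.

One may assume that all vertices of $U$ have the same degree [6]. A proof of the conjecture has been announced in [14].

We call a task *hard* if, assuming the conjecture, a randomized polynomial time algorithm for it implies NP $\subseteq$ BPP. Guarantees of randomized algorithms hold in expectation.

Let $\Omega$ be a finite set with the uniform measure. The noise operator $T_\rho$ on functions on $\Omega^R$ keeps each coordinate with probability $\rho$ and resamples it otherwise. It is self-adjoint, and $T_\rho T_{\rho'}=T_{\rho\rho'}$. We write $\mathrm{Inf}_i^{\le\kappa}(F)$ for the influence of coordinate $i$ on the part of $F$ of degree at most $\kappa$. This is a convex function of $F$. For $[0,1]$-valued $F$, each such influence is at most 1, and their sum is at most $\kappa$.

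**Theorem 1 ([12, Theorem 4.4]).** *For all $\Omega$, $\rho\in(0,1)$ and $\eta>0$ there are $\tau>0$ and $\kappa$ with the following property. If $F:\Omega^R\to[0,1]$ has mean $\mu$ and $\mathrm{Inf}_i^{\le\kappa}(F)\le\tau$ for all $i$, then*
$$\langle F,T_\rho F\rangle\le\mu^{2/(1+\rho)}+\eta .$$

The bound in [12] is the Gaussian noise stability of a half-space of measure $\mu$. That quantity is at most $\mu^{2/(1+\rho)}$ by Gaussian hypercontractivity.

**Theorem 2 ([3]).** *There are absolute constants $c_0,C_0>0$ and a randomized polynomial time algorithm with the following property. Given a $q$-system with $\mathrm{OPT}\ge(1-\varepsilon)W$, where $\varepsilon\le1/2$, it returns a consistent subgraph of weight at least*
$$W\cdot\max\Big\{c_0(1+\varepsilon\ln q)^{-1/2}\,q^{-\varepsilon/(2-\varepsilon)},\ \ 0.95-C_0\sqrt{\varepsilon\ln q}\Big\}.$$

In the group case this is a weakening of the two guarantees in [3], whose arc-by-arc analysis allows weights. In the integer case, rounding down turns a real solution of any subsystem into an integer one, so we may apply [3] modulo $20q$. We then add one random residue to all values and take representatives in $\{0,\dots,20q-1\}$. Each satisfied congruence becomes a satisfied equation with probability at least $0.95$.

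## 3 Complexity of MaxFs2$^=$ on Sparse Graphs

This section is devoted to the following gap theorem.

**Theorem 3.** *For every $\delta\in(0,1]$ there is a constant $K_1\geq 1$ with the following property. Let $d\ge3$, put*
$$\varepsilon_0=\frac{(2+\delta)\ln d+K_1}{\ln q},$$
*and suppose that $K_1\varepsilon_0\le1/10$. For every $g$ and all sufficiently small $\zeta$, there is a randomized polynomial time reduction from unique games to unit-weight $q$-systems of maximum degree at most $d$ and girth greater than $g$ such that, with probability at least $3/4$,*

- *a YES-game gives $\mathrm{OPT}\ge(1-\varepsilon_0)dn/2$, and*
- *a NO-game gives $\mathrm{OPT}\le(1+K_1\varepsilon_0)n$.*

We first construct a system $B$ of large degree and then split its variables at random. The system $B$ is the long code reduction of [5], with random shifts in place of folding as in [13]. What we need beyond those papers is a soundness bound for walks of several steps and for partial assignments.

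In the group case let $\Omega=S=\Gamma$. In the integer case let $\Omega=\mathbb Z_{q^2}$ and $S=\{0,\dots,q-1\}$. Put $Q=|\Omega|$, and fix $t>0$ such that $\rho=\exp(-t)$ is rational. For $x\in\Omega^R$ and an edge $e$ of the game, define $x^e$ by $(x^e)_{\pi_e(i)}=x_i$. For $a\in S$, the string $a+x$ is formed coordinatewise.

The system $B$ has a variable $X(v,z)$ for each $v\in V$ and $z\in\Omega^R$. To generate an equation, choose

- a uniform $u\in U$ and two independent uniform edges $e=(u,v)$ and $e'=(u,v')$ at $u$,
- a uniform $x\in\Omega^R$, and $y$ obtained from $x$ by the noise of $T_\rho$,
- independent uniform $a,b\in S$,

and write
$$X(v,a+x^e)-X(v',b+y^{e'})=a-b. \tag{1}$$
In the integer case the right-hand side is read as an integer. We include each equation with multiplicity proportional to its probability. This gives an unweighted $q$-system of polynomial size. We discard isolated variables.

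Let $D_p$ be the number of arc ends at a variable $p$ of $B$. Consider the following random walk on pairs $(p,h)$ with $h\in\Omega$. Choose a uniform arc end at $p$, move to the other end $p'$, and replace $h$ by the unique $h'\in\Omega$ that satisfies the equation of the arc. In the integer case the equation is read modulo $Q$. Let $A$ be the transition operator of this walk. We use the inner product
$$\langle f,f'\rangle=\mathbb E_p\sum_hf(p,h)f'(p,h),$$
where $p$ is chosen with probability proportional to $D_p$.

A *fractional assignment* is a function $f\ge0$ with $\sum_hf(p,h)\le1$ for all $p$. We put $\mu(f)=\mathbb E_p\sum_hf(p,h)$.

**Lemma 1.** *For a YES-game, some assignment violates at most a fraction $t+1/q+2\zeta$ of $B$. For all $L\in\mathbb N$ and $\eta>0$, if $\zeta$ is small enough, then for a NO-game every fractional assignment $f$ satisfies*
$$\langle f,A^rf\rangle\le q^{-\tanh(rt/2)}\mu(f)+\eta\qquad(1\le r\le L).$$

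*Proof.* For a YES-game with labeling $\Lambda$, put $X(v,z)=z_{\Lambda(v)}$. In the integer case use the representative in $\{0,\dots,Q-1\}$. Equation (1) holds if $e$ and $e'$ are satisfied, $x_{\Lambda(u)}=y_{\Lambda(u)}$ and, in the integer case, $x_{\Lambda(u)}\le Q-q$. These conditions fail with probability at most $2\zeta$, $t$ and $1/q$, respectively.

Now consider a NO-game. Define
$$\bar f_{v,h}(z)=\mathbb E_{a\in S}\,f\big((v,a+z),\,a+h\big),\qquad (Jf)(u,x,h)=F_{u,h}(x)=\mathbb E_{e=(u,v)}\,\bar f_{v,h}(x^e).$$
On functions of $(u,x,h)$ we use the inner product that averages over $u$ and $x$ and sums over $h$. Jensen's inequality gives $\|J\|\le1$.

The distribution of (1) is invariant under reversing the arc, and the solutions of (1) in $\Omega$ are the pairs $(a+h,b+h)$ with $h\in\Omega$. Hence $A=J^*T_\rho J$. Noise commutes with translations and with permutations of the coordinates, so it commutes with $J$ and $J^*$. Therefore
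$$A^r=(T_{\rho^{r/2}}J)^*\,(JJ^*)^{r-1}\,(T_{\rho^{r/2}}J),$$
and
$$\langle f,A^rf\rangle\le\|T_{\rho^{r/2}}Jf\|^2=\mathbb E_u\sum_h\langle F_{u,h},T_{\rho^r}F_{u,h}\rangle. \tag{2}$$

Let $\mu_{u,h}$ be the mean of $F_{u,h}$. The $q$ elements $a+h$ with $a\in S$ are distinct, so $\mu_{u,h}\le1/q$. Moreover, $\sum_h\mu_{u,h}\le1$ and $\mathbb E_u\sum_h\mu_{u,h}=\mu(f)$.

Choose $\tau$ and $\kappa$ so that Theorem 1 holds for all of $\rho,\dots,\rho^L$ with error $\eta/(2Q)$. Call $u$ *influential* if $\mathrm{Inf}_i^{\le\kappa}(F_{u,h})>\tau$ for some $i$ and $h$. Since $(1-\rho^r)/(1+\rho^r)=\tanh(rt/2)$, the inner sum in (2) for any other $u$ is at most
$$q^{-\tanh(rt/2)}\sum_h\mu_{u,h}+\eta/2 .$$
For influential $u$ it is at most 1. It remains to show that the fraction $\nu$ of influential vertices is at most $\eta/2$.

Label each influential $u$ by a coordinate $i$ as above. By convexity, at least a $\tau/2$-fraction of the edges $e=(u,v)$ at $u$ have $\mathrm{Inf}^{\le\kappa}_{\pi_e(i)}(\bar f_{v,h})\ge\tau/2$. For each $v$, at most $2\kappa Q/\tau$ coordinates have such an influence for some $h$. Label $v$ by a random one of them, if there is one. This satisfies an expected fraction of at least $\nu\tau^2/(4\kappa Q)$ of the edges. Hence $\nu\le4\kappa Q\zeta/\tau^2\le\eta/2$ for small $\zeta$. □

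We now reduce the degree. Let $N$ be a large constant, and replace each arc of $B$ by $dN$ copies. A variable $p$ then has $M_p=dND_p$ arc ends. Replace $p$ by $ND_p$ *clones*, each with $d$ *slots*. Match the arc ends at $p$ to these slots by a uniformly random bijection, independently for each $p$. The result is a $d$-regular system $G_0$ on $n=N\sum_pD_p$ variables. We obtain $G$ from $G_0$ by deleting one arc from each cycle of length at most $g$, where $g\geq 2$.

A *placed arc* is a copy of an arc between $p$ and $p'$, together with a slot for each of its ends. Its *mass* is $9/(M_pM_{p'})$. The mass of a set or sequence of placed arcs is the product of their masses.

A random bijection on $M$ points takes $i$ prescribed values with probability at most $1/\big(M(M-1)\cdots(M-i+1)\big)$, which is at most $(3/M)^i$. Thus **a set of placed arcs occurs in $G_0$ with probability at most its mass.**

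Fix a clone of $p$, an arc end of $B$ at $p$ leading to $p'$, and a clone of $p'$. The corresponding placed arcs have total mass
$$dN\cdot d^2\cdot\frac9{M_pM_{p'}}=9d\cdot\frac1{D_p}\cdot\frac1{ND_{p'}} .$$
This is $9d$ times the probability of taking that step in $B$ and then choosing that clone uniformly. We draw two conclusions about walks of $r\geq 1$ placed arcs, in which consecutive arcs meet at a clone.

**(M1)** The walks starting at a given clone have total mass $(9d)^r$. Those that also end at a given clone have total mass at most $(9d)^r/N$.

**(M2)** Let $\sigma$ assign values in $\Omega$ to $k$ of the clones. Say that a walk *fits* $\sigma$ if both its ends are assigned and its equations carry the value at the start to the value at the end. The walks that fit $\sigma$ have total mass $(9d)^r\,n\,\langle f,A^rf\rangle$. Here $f(p,h)$ is the fraction of clones of $p$ with value $h$, so $\mu(f)=k/n$.

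The next lemma provides the structure to which we apply these estimates. A *thread* of a graph is a path whose ends have degree at least 3 and whose inner vertices have degree 2. Its two ends may coincide. A nonempty graph is *$\ell$-branching* if it has minimum degree at least 2, no component is a cycle, and every thread has at most $\ell$ arcs. The threads of such a graph partition its arcs.

**Lemma 2.** *Let $H$ be $\ell$-branching with girth greater than $2\ell$. There is a set of threads containing at least $|E(H)|/41$ arcs such that deleting their arcs and inner vertices leaves a $2\ell$-branching graph.*

*Proof.* Replace each thread by a single edge. By the girth assumption, this gives a simple graph of minimum degree at least 3. Partition the edges at each vertex into groups of size 3, 4 or 5, and split the vertex into one vertex per group.

In the split graph, each edge meets, or is joined by an edge to, at most 40 other edges. Greedy coloring therefore partitions the edges into 41 induced matchings. We delete the threads of the matching that accounts for the most arcs of $H$.

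Each group loses at most one edge, so all degrees remain at least 2. A vertex drops to degree 2 only if it had a single group and that group meets the matching. Since the matching is induced, no remaining thread of $H$ joins two such vertices. Hence no component becomes a cycle, and every new thread consists of at most two old ones. □

**Lemma 3.** *Let $j,\ell\ge1$ be integers, $\theta=(40/41)^j$ and $L=2^j\ell$. Suppose that $s\in(0,1)$ satisfies*
$$144\exp(2j+1)\,d\,s^{1-\theta}\le1, \tag{3}$$
*and that every fractional assignment $f$ satisfies*
$$\langle f,A^rf\rangle\le s^r\mu(f)+s^L/\ell\qquad(1\le r\le L). \tag{4}$$
*If $g\ge L$ and $2^{g-1}\ge Q\ell$, then with probability at least $1-2^{1-n/\ell}$ the system $G$ has $\mathrm{OPT}\le(1+2/\ell)n$.*

*Proof.* Suppose that $G$ has a consistent subgraph with more than $(1+2/\ell)n$ arcs. Fix a solution of it with values in $\Omega$. In the integer case this is obtained by rounding down and reducing modulo $Q$.

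Repeatedly delete vertices of degree at most 1, components that are cycles, and the arcs and inner vertices of threads with more than $\ell$ arcs. Only the last operation decreases the number of arcs minus the number of vertices. It decreases this quantity by one and removes at least $\ell$ vertices, so it occurs at most $n/\ell$ times. We are left with an $\ell$-branching graph $H_0$ with $k>n/\ell$ arcs and at most $k$ vertices.

Applying Lemma 2 $j$ times gives $H_0\supset H_1\supset\dots\supset H_j$ with $|E(H_j)|\le\theta k$. Each component of $H_j$ contains a cycle, so its spanning trees have at least $g$ arcs. Choose one spanning tree per component, and then restore the deleted threads in reverse order. This shows that $G_0$ contains a *$k$-witness*, by which we mean the following data.

- A set of disjoint trees of placed arcs, each with at least $g$ arcs, a root, and a value in $\Omega$ at the root. The equations of the trees determine a partial assignment $\sigma_0$.
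- For $i=1,\dots,j$, a set of paths of at most $L$ placed arcs that fit $\sigma_{i-1}$. Their inner vertices are distinct and not assigned by $\sigma_{i-1}$. Their equations extend $\sigma_{i-1}$ to $\sigma_i$.

We require that all these placed arcs are distinct and that each $\sigma_i$ assigns at most $k$ clones. We also require that the trees have $k_1\le\theta k$ arcs in total and the paths have $k_2\ge(1-\theta)k$ arcs in total.

The probability that $G_0$ contains a $k$-witness is at most the total mass of all $k$-witnesses. Put
$$\beta=\frac1{72d}<1,\qquad \gamma=\frac1{18ds}>1,$$
where the second inequality follows from (3). The total mass is at most
$$\beta^{-\theta k}\gamma^{-(1-\theta)k}\sum_{\text{witnesses}}\text{mass}\cdot\beta^{k_1}\gamma^{k_2}. \tag{5}$$

We bound the sum one round at a time. We use that, for items with nonnegative weights $w_i$, the sum over all sets of items of the product of their weights is at most $\exp(\sum_iw_i)$.

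Fix the data up to $\sigma_{i-1}$. By (M2) and (4), the weighted masses of the paths available in round $i$ sum to at most
$$\sum_{r=1}^L(9d\gamma)^r\Big(s^rk+s^L\frac n\ell\Big)\le2k\sum_{r\ge1}(9d\gamma s)^r=2k .$$
Thus each round contributes a factor of at most $\exp(2k)$, whatever the earlier choices were.

There are at most $4^r$ ordered rooted trees with $r$ edges. Applying (M1) to one arc at a time, the weighted masses of the single trees with a root value sum to at most
$$nQ\sum_{r\ge g}(4\cdot9d\beta)^r=nQ\,2^{1-g}\le n/\ell<k .$$
So the trees contribute a factor of at most $\exp(k)$. By (3), the expression (5) is at most
$$\Big((72d)^\theta(18ds)^{1-\theta}\exp(2j+1)\Big)^k\le\Big(72\,d\,s^{1-\theta}\exp(2j+1)\Big)^k\le2^{-k}.$$
Summing over $k>n/\ell$ proves the lemma. □

It remains to choose the parameters.

*Proof of Theorem 3.* Choose $j$ with $\theta=(40/41)^j\le\delta/10$, so that $2/(1-\theta)^2\le2+\delta$. Put
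$$K_0=\ln144+2j+1,\qquad K_1=\max\{3K_0+4,\ 2^{j+2}/\theta\}.$$
Choose $t$, with $\exp(-t)$ rational, such that
$$0\le t-\frac{2(\ln d+K_0)}{(1-\theta)^2\ln q}\le\frac1{\ln q}.$$
Then $t\le\varepsilon_0-3/\ln q$, and $s=q^{-(1-\theta)t/2}$ satisfies (3).

Let $\ell=\lfloor\theta/(2^jt)\rfloor$ and $L=2^j\ell$. Since $\theta/(2^jt)\ge4/(K_1\varepsilon_0)\ge40$, we have $\ell\geq 1$ and $2/\ell\le2^{j+2}t/\theta\le K_1\varepsilon_0$. For $r\le L$ we have $rt\le\theta$. The inequality $\tanh x\ge x-x^3/3$ then gives $q^{-\tanh(rt/2)}\le s^r$.

Take $\zeta\le1/(2\ln q)$ small enough for Lemma 1 with $\eta=s^L/\ell$. Increase $g$, if necessary, to meet the conditions of Lemma 3. For a NO-game, (4) holds. If $N$ is large, Lemma 3 gives $\mathrm{OPT}\le(1+K_1\varepsilon_0)n$ with probability at least $3/4$.

For a YES-game, give each clone the value of its variable in the assignment of Lemma 1. This violates at most a fraction $t+2/\ln q$ of the $dn/2$ arcs of $G_0$. By (M1), the expected number of cycles of length at most $g$ is at most $2n(9d)^g/N$. For large $N$, with probability at least $3/4$ we therefore delete at most $n/\ln q$ arcs. In that event $\mathrm{OPT}\ge(1-t-3/\ln q)dn/2\ge(1-\varepsilon_0)dn/2$. □

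## 4 Approximation Algorithm for Nearly Consistent Systems

We now show that the term of order $\lambda n$ in Theorem 3 is necessary.

**Theorem 4.** *Let $d\ge3$ and $\lambda\le1/21$. There is a deterministic polynomial time algorithm that finds a consistent subgraph of surplus at least $\lambda n/13000$ in every $(d,1/10)$-instance.*

The algorithm satisfies a collection of large shallow trees and then treats each tree as a single variable. It keeps the satisfied arcs between trees, together with the few tree arcs that support them, and repeats on the rest of the graph. Contracting shallow trees to increase density is familiar from the study of minors in graphs of large girth, see [7]. Throughout this section let $r=\lceil80/\lambda\rceil$, so that $d^{r/20}\ge q^4$.

> **Algorithm 1.** Improving on a spanning forest
>
> **Input:** A $(d,1/10)$-instance $G$.
> **Output:** A consistent subgraph.
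>
> Let $G'=G$. While at most $n/40$ vertices have been deleted from $G'$, do the following.
>
> 1. If $G'$ has a consistent cycle of length at most $2r$, let $H$ be this cycle and go to Step 6.
> 2. While some unused vertex of $G'$ has at least $q^3$ vertices within distance $r$ in the graph of unused vertices, form a breadth-first tree on exactly $q^3$ of them and declare these used. Let $Y_0$ be the set of used vertices.
> 3. Let $Y_i$ be the set of vertices within distance $i$ of $Y_0$ in $G'$. Choose $i\in\{0,\dots,19\}$ such that at most $dn/40$ arcs of $G'$ have exactly one end in $Y_i$. Extend the trees by breadth-first search until they partition $Y_i$.
> 4. Choose values that satisfy all tree arcs and at least a $1/q^2$-fraction of the arcs joining different trees.
> 5. Let $H$ consist of the satisfied arcs joining different trees, together with the tree paths from their ends to the roots.
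> 6. Store $H$ and delete its vertices from $G'$.
>
> Return the union of the stored graphs, extended by arcs between components as long as possible.

For the analysis we need a standard ball-growing argument (cf. [1]).

**Lemma 4.** *Suppose that a graph has girth greater than $2r$ and that each of its balls of radius $r$ has at most $q^4$ vertices. Then it has at most $d^{1/20}$ times as many arcs as vertices.*

*Proof.* Let $B_i$ be the ball of radius $i$ around some vertex. Since $|B_r|\le d^{r/20}$, there is an $i<r$ with $|B_{i+1}|\le d^{1/20}|B_i|$. By the girth assumption, the arcs with an end in $B_i$ form a tree on $B_{i+1}$. Hence there are fewer than $d^{1/20}|B_i|$ of them. Delete $B_i$ and apply induction. □

**Lemma 5.** *Each iteration of Algorithm 1 can be carried out in polynomial time. It stores a nonempty consistent graph $H$ of cycle rank at least $|V(H)|/(4r+80)$.*

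*Proof.* Since $r$ is a constant, Step 1 takes polynomial time, and a cycle found there has the required rank. Assume that none is found. Let $H^*$ be the part of an optimal subgraph that lies in $G'$. It has girth greater than $2r$ and at least $0.45dn-dn/40=0.425dn$ arcs.

The 20 sets of arcs considered in Step 3 are disjoint, so a suitable $i$ exists. After that step there are at most $n/q^3$ trees. Each has depth at most $r+19$ and at most $q^3d^{20}\le q^4$ vertices.

Lemma 4 applies to the restriction of $H^*$ to the vertex set of any one tree. By the stopping rule of Step 2, it also applies to the restriction of $H^*$ to the complement of $Y_i$. Together these restrictions have at most $d^{1/20}n\le0.36dn$ arcs. The number of arcs joining different trees is therefore at least
$$(0.425-0.36-0.025)\,dn\ge n/10 .$$

For Step 4, solve each tree with value 0 at its root, and add an independent random shift to all values of each tree.

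- In the group case the shift is uniform in $\Gamma$. An arc between two trees is satisfied with probability $1/q$.
- In the integer case the shift is uniform in $\{1,\dots,M\}$, where $M=\lfloor q^2/2\rfloor$. An arc between two trees prescribes a difference of shifts of absolute value at most $q(2r+39)$. This is at most $M/2$, because $r\le80\ln q+1$ and $q\ge3^{21}$. The arc is therefore satisfied with probability at least $1/(2M)\ge1/q^2$.

The method of conditional expectations fixes the shifts deterministically. In the group case this is the greedy algorithm of [9].

Let $k\ge n/(10q^2)$ be the number of satisfied arcs joining different trees. The graph $H$ is consistent and has at most $2k(r+20)$ vertices. It consists of these $k$ arcs and a spanning forest with at most $n/q^3\le k/2$ components. Its cycle rank is thus at least $k/2$. □

*Proof of Theorem 4.* The stored graphs are vertex-disjoint and cover more than $n/40$ vertices. Their union is consistent. By Lemma 5 its cycle rank is at least $n/(40(4r+80))$. As $4r+80\le324/\lambda$, this is at least $\lambda n/13000$. The surplus of the output equals this cycle rank. □

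Combining the upper and lower bounds gives our main result.

**Theorem 5.** *For every $\delta\in(0,1)$ there are $d_0$, $\lambda_0>0$ and $K$ such that the following holds for $(d,\varepsilon)$-instances with $d\ge d_0$ and $\lambda\le\lambda_0$.*

1. *If $\varepsilon\le(2-\delta)\lambda$, then surplus $d^{\delta/4}n$ can be achieved in randomized polynomial time.*
2. *If $(2+\delta)\lambda\le\varepsilon\le1/10$, then surplus $\lambda n/13000$ can be achieved in polynomial time, and achieving surplus $K\lambda n$ is hard.*

*For every $d\ge3$, the conclusion of 2 holds with absolute constants $\lambda_0$ and $K$ in the range $K\lambda\le\varepsilon\le1/10$.*

*Proof.* For the first part we may take $\varepsilon=(2-\delta)\lambda$ and $\lambda_0\le\delta/6$. Then $\varepsilon/(2-\varepsilon)\le(1-\delta/3)\lambda$. Since $\mathrm{OPT}\ge(1-\varepsilon)m$ and $m\ge dn/4$, Theorem 2 yields at least
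$$c_0(1+2\ln d)^{-1/2}d^{\delta/3}\,n/4$$
arcs. For large $d$ this exceeds $(d^{\delta/4}+1)n$.

The algorithm in the second part is that of Theorem 4. For the hardness, apply Theorem 3 with $\delta/2$ in place of $\delta$ and with $g\ge1/\varepsilon_0$. For large $d$ we have $\varepsilon_0\le(2+\delta)\lambda\le3\lambda$, and $K_1\varepsilon_0\le1/10$ if $\lambda_0$ is small.

When the reduction succeeds on a YES-game, $G$ is a $(d,\varepsilon_0)$-instance and hence a $(d,\varepsilon)$-instance. A tree component on $k$ vertices has at most $dk/2-d/2$ arcs, so $G$ has at most $\varepsilon_0n$ tree components. It has at most $n/g$ other components. Thus a maximal forest has at least $(1-2\varepsilon_0)n$ arcs.

With $K=3(K_1+3)$, surplus $K\lambda n$ means at least $(1+(K_1+1)\varepsilon_0)n$ arcs. This exceeds the bound for NO-games by $\varepsilon_0n$. A constant number of independent runs of such an algorithm therefore distinguishes the two cases.

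For the last sentence of the theorem, apply Theorem 3 with $\delta=1$. Then $\varepsilon_0\le(K_1+3)\lambda$ for all $d\ge3$, and the same argument works with $K=(K_1+3)^2$. □

## 5 Approximation Algorithms for MaxFs2$^=$ on Graphs of Bounded Degree

We turn to arbitrary weights and drop the assumption that the system is nearly consistent.

**Theorem 6.** *There are absolute constants $c,C,\lambda_0>0$ such that the following holds for all $d\ge3$ and $\lambda\le\lambda_0$. On $q$-systems of maximum degree at most $d$,* MaxFs2$^=$ *has a randomized polynomial time approximation with factor $\frac d2(1-c\lambda)$. Approximation within $\frac d2(1-C\lambda)$ is hard, even for unit weights.*

Forests alone only guarantee a $2/(d+1)$-fraction of the total weight, as the complete graph shows. We use subgraphs with at most one cycle per component instead. To gain the second-order term, we arrange that each chosen arc has a constant chance of being a bridge.

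**Lemma 6.** *For maximum degree at most $d$, where $d\geq 3$, a randomized polynomial time algorithm finds a consistent subgraph of weight at least*
$$\frac2d\Big(\mathrm{OPT}+\frac{W-\mathrm{OPT}}{32}\Big).$$

*Proof.* Attach dummy leaves so that every original vertex has exactly $d$ neighbors. Mark every vertex, including the dummies, independently with probability $1/16$. For each original vertex $v$, define a distribution $x_{v,\cdot}$ on its arcs. If $v$ has at least two unmarked neighbors, it is uniform on the arcs to unmarked neighbors. Otherwise it is uniform on all $d$ arcs.

All $x_{v,e}$ are at most $1/2$. So $x$ is a fractional matching in the bipartite incidence graph of original vertices and arcs. Write it as a convex combination of matchings and sample one. Then $v$ picks $e$ with probability $x_{v,e}$, and no arc is picked twice. Let $P$ be the set of picked original arcs.

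By symmetry, $x_{v,e}$ has expectation $1/d$ over the marks. Hence every original arc lies in $P$ with probability $2/d$. Each vertex picks only one arc, so each component of $P$ contains at most one cycle. We return an optimal consistent subgraph of $P$, obtained by deleting a lightest arc from each inconsistent cycle.

Fix an original arc $e$ with ends $u$ and $v$. Consider the event that

- $u$ is marked,
- $v$ is unmarked, and
- every original neighbor of $u$ has at least two unmarked neighbors other than $u$.

The last two conditions are independent of the first. They fail with probability at most $1/16+d(d-1)16^{-(d-2)}\le7/16$. The event thus has probability at least $9/256\ge1/32$.

On this event no neighbor picks an arc to $u$, and $u$ picks $e$ with probability at least $1/d$. In that case $u$ is a leaf of $P$. The same argument applies with $u$ and $v$ exchanged, and the two outcomes are disjoint. So $e$ is a bridge of $P$ with probability at least $2/(32d)$.

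Let $H^*$ be an optimal subgraph. The arcs of $P\cap H^*$ together with all bridges of $P$ are consistent. Their expected weight is at least the stated bound. □

*Proof of Theorem 6.* Run the algorithms of Lemma 6 and Theorem 2, and keep the better solution. Write $\mathrm{OPT}=(1-\varepsilon)W$, and assume $\lambda_0\le1/2$. Choose $d_1\geq 3$ such that
$$c_0(1+\ln d)^{-1/2}d^{-2/3}\ge\frac54\cdot\frac2d\qquad\text{for all } d\ge d_1,$$
and then choose $c_1\in(0,1]$ such that $0.95-C_0\sqrt{c_1\ln d_1}\ge5/6$.

If $\varepsilon\ge c_1\lambda$, Lemma 6 gives weight at least $\frac2d(1+c_1\lambda/32)\,\mathrm{OPT}$.

If $\varepsilon<c_1\lambda$, Theorem 2 gives weight at least $\frac54\cdot\frac2d\,W$. For $d\ge d_1$ this follows from its first bound, since $\varepsilon\ln q\le\ln d$ and $\varepsilon/(2-\varepsilon)\le2\lambda/3$. For $d<d_1$ it follows from its second bound, since $\frac54\cdot\frac2d\le\frac56$. In both cases the factor is at most $\frac d2(1-c_1\lambda/64)$.

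For the hardness, apply Theorem 3 with $\delta=1$, so that $\varepsilon_0\le(K_1+3)\lambda$. The ratio between its two cases is
$$\frac d2\cdot\frac{1-\varepsilon_0}{1+K_1\varepsilon_0}\ge\frac d2\big(1-(K_1+1)\varepsilon_0\big).$$
Thus $C=(K_1+3)^2$ suffices. □

## 6 Extensions to Bounded Arboricity

Finally, we return to the parameter used in [9].

**Theorem 7.** *There are absolute constants $c,C,\lambda_0>0$ such that the following holds for all integers $\alpha\ge2$ and $q$ with $\lambda=\ln(2\alpha)/\ln q\le\lambda_0$. On $q$-systems of arboricity at most $\alpha$,* MaxFs2$^=$ *has a randomized polynomial time approximation with factor $\alpha(1-c\lambda)$. Approximation within $\alpha(1-C\lambda)$ is hard, even for unit weights and maximum degree $2\alpha$.*

*Proof.* Put $d=2\alpha$. A maximum weight forest has weight at least $W/\alpha=2W/d$, which is at least the bound of Lemma 6. The algorithmic part of the proof of Theorem 6 uses the degree only through that lemma, so it applies here.

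For the hardness, apply Theorem 3 with $\delta=1$ and $g\ge1/\varepsilon_0$. By Petersen's theorem, a graph of maximum degree at most $2\alpha$ can be decomposed efficiently into $\alpha$ subgraphs of maximum degree at most 2. Delete one arc from each cycle of these subgraphs. This removes at most $m/g\le\varepsilon_0dn/2$ arcs and leaves a union of $\alpha$ forests. The ratio between the two cases is still at least
$$\alpha\,\frac{1-2\varepsilon_0}{1+K_1\varepsilon_0}\ge\alpha\big(1-(K_1+2)\varepsilon_0\big),$$
so $C=(K_1+3)^2$ again suffices. □

Letting $q$ grow in the integer case shows that the guarantee of the maximum weight spanning forest in [9] is best possible.

**Corollary 1.** *For all integers $\alpha\ge2$ and all $\eta>0$, it is hard to approximate* MaxFs2$^=$ *over the reals within $\alpha-\eta$ on constraint graphs of arboricity at most $\alpha$.* □
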